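# Block-sparse compressed sensing under Gaussian noise: two-sided error bounds for the non-convex model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimizers of the mixed $\ell_2/\ell_p$ model, $0<p<1$, with residual radius $\varepsilon$ and Gaussian noise $e$. The matrix is only assumed to recover all $K$-block-sparse signals in the absence of noise. Constants depend on $p$ and on two restricted eigenvalues. The known error bounds are at least of order $\varepsilon$ and require the signal to be feasible. We prove that, for every $K$-block-sparse signal $x$, with high probability, the squared error is at most of order $\Theta(x)+|\varepsilon^2-\|e\|_2^2|$. Here $\Theta(x)$ is explicit and is at most a constant times the minimax rate. For nonzero minimizers the same quantity is a lower bound, up to an additive term equal to the statistical cost of one block. The radius may be smaller than $\|e\|_2$, within a range whose order cannot be enlarged. An upper bound is also proved for arbitrary signals.

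**Keywords:** block-sparse compressed sensing; non-convex model; Gaussian noise; oracle inequality; restricted isometry property

## 1. Introduction

Compressed sensing recovers a signal $x\in\mathbb R^N$ with few significant entries from measurements $y=\Phi x+e$, where $\Phi\in\mathbb R^{M\times N}$ [2]. In the block-sparse version [3], $x$ consists of $n$ blocks $x[1],\dots,x[n]$ of length $d$, and few blocks are significant. Yin, Li and Fang [1] proposed the non-convex model

$$\min_w\ P(w):=\sum_{i=1}^n\|w[i]\|_2^p\quad\text{s.t.}\quad\|y-\Phi w\|_2\le\varepsilon,\qquad 0<p<1. \tag{1}$$

They take $e\sim\mathcal N(0,\sigma^2I_M)$. Under a block restricted isometry property (B-RIP), and when $\|e\|_2\le\varepsilon$, their main theorem [1, Theorem 3] gives for every minimizer $x'$

$$\|x'-x\|_2\le C\left(\varepsilon+K^{1/2-1/p}P(x_{T_K^c})^{1/p}\right). \tag{2}$$

Here $T_k$ indexes the $k$ largest blocks of $x$.

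Later work has mostly weakened the condition on $\Phi$. Sharp conditions for $d=1$ were found by Cai and Zhang [4] for $p=1$, and by Zhang and Li [5] for $p<1$ at order $2K$. Huang, Liu, Hou and Wang [6] treated blocks. They obtain an error of order $\varepsilon+\|\Phi\|\,\|x_{T_K^c}\|_2$, provided that $\varepsilon\ge\|e\|_2+\|\Phi\|\,\|x_{T_K^c}\|_2$.

These estimates give at best a squared error of order $\sigma^2M$. This order does not depend on the signal, and it is no better than the bound for the convex model. They also say nothing when $\varepsilon<\|e\|_2$. Results for that case [7–9] use a quotient property, which does not follow from the RIP.

This article determines the order of the error. Put

$$\Delta=\varepsilon^2-\|e\|_2^2,\qquad r_k=k\left(d+\log\frac{\mathrm en}{k}\right).$$

Suppose that (1) recovers all $K$-block-sparse signals without noise, and that $\Delta\ge-c_0\sigma^2r_K$ for a small constant $c_0$. We prove that, for each $K$-block-sparse $x$, with high probability every nonzero minimizer satisfies

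$$c\,(\Theta(x)+|\Delta|)-\sigma^2r_1\ \le\ \|x'-x\|_2^2\ \le\ C\,(\Theta(x)+|\Delta|).$$

If $x$ has $k\ge1$ nonzero blocks, then $\Theta(x)\le2\sigma^2r_k$. If these blocks are large, then $\Theta(x)$ is at most of order $\sigma^2(kd+\log n)$. For the usual choice of radius, $|\Delta|$ is of order $\sigma^2\sqrt M$.

For arbitrary signals we prove an upper bound which, under Gaussian noise and up to constants, contains (2). It removes the $\ell_p$ tail whenever the $\ell_2$ and $\ell_1$ tails lie below the noise level.

Several of these phenomena are known for other estimators.

- The minimax rate over $k$-block-sparse signals is $\sigma^2r_k$ [10], and oracle inequalities like our Theorem 2 go back to [11,12].
- Concave penalized least squares can avoid the logarithmic factor on large coefficients [13,14], whereas convex penalties are biased [15]. These results do not transfer to (1), which need not share a minimizer with any penalized problem [16, Example 3.1].
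- Berk, Plan and Yılmaz [17] showed, for $d=p=1$ and very sparse signals, that a residual constraint loses a power of the dimension. The term $|\Delta|$ measures the corresponding loss for (1).

To my knowledge, the two-sided bound for each signal and the removal of the feasibility hypothesis under the B-RIP alone are new.

Section 2 states the condition on $\Phi$. Section 3 contains the theorems and their proofs. Section 4 gives examples, including a comparison with the convex model, and Section 5 concludes.

## 2. Block-sparse compressed sensing and RIP

Write $\|\cdot\|=\|\cdot\|_2$ and $\|v\|_{2,1}=\sum_i\|v[i]\|$. The vector $v_T$ keeps the blocks in $T$ and sets the others to zero. The B-RIP constant $\delta_s$ is the least $\delta$ such that
$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$$
for all $s$-block-sparse $v$. Fix $1\le K\le n$ and let

$$\mathcal C=\{h:\ P(h_{T^c})\le P(h_T)\text{ for some }T\text{ with }|T|\le K\}.$$

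Our hypothesis is a restricted eigenvalue condition in the manner of [18]. For some $\alpha,\beta>0$,

$$\|\Phi h\|^2\ge\alpha\|h\|^2\quad(h\in\mathcal C),\qquad\|\Phi v\|^2\le\beta\|v\|^2\quad(v\ K\text{-block-sparse}). \tag{A}$$

Every $2K$-block-sparse vector lies in $\mathcal C$. The letters $c,C$ denote positive constants depending only on $p,\alpha,\beta$, which may change from line to line. Numbered constants are fixed.

We use some standard inequalities. The functional $P$ is subadditive, and $P(v)\le k^{1-p/2}\|v\|^p$ for $k$-block-sparse $v$. Hölder's inequality gives

$$\|v\|_{2,1}\le P(v)^{1/(2-p)}\|v\|^{(2-2p)/(2-p)}. \tag{3}$$

Sort the blocks of $v$ by decreasing norm and cut them into groups $I_0,I_1,\dots$ of size $k$. Comparing each group with the preceding one gives, for $0<q\le1$,

$$\sum_{i\ge1}\|v_{I_i}\|\le k^{1/2-1/q}\Big(\sum_i\|v[i]\|^q\Big)^{1/q}. \tag{4}$$

In particular, for $k\le K$,

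$$\|\Phi v\|\le\sqrt\beta\,\big(\|v\|+k^{-1/2}\|v\|_{2,1}\big). \tag{5}$$

Say that $\Phi$ *has exact recovery* if, for $e=0$ and $\varepsilon=0$, every $K$-block-sparse $x$ is the unique solution of (1). The first lemma shows that (A) covers the known hypotheses, with constants free of the dimensions.

**Lemma 1.**

(i) *Condition (A) holds for some $\alpha,\beta$ if and only if $\Phi$ has exact recovery.*

(ii) *Let $L=\tau K$ with $\tau>1$, and suppose that $1+\delta_L<\tau^{2/p-1}(1-\delta_{K+L})$. Then (A) holds with $\beta=1+\delta_L$ and*
$$\alpha=\tfrac12\Big(\sqrt{1-\delta_{K+L}}-\tau^{1/2-1/p}\sqrt{1+\delta_L}\Big)^2.$$

(iii) *Let $s\ge K$ and $\delta_*<1$. Suppose that every matrix with this block structure and $\delta_s<\delta_*$ has exact recovery. If $\delta=\delta_s(\Phi)<\delta_*$, then (A) holds with $\alpha=(\delta_*-\delta)^2/4$ and $\beta=1+\delta$.*

The condition in (ii) is the positivity of the denominators in [1, Theorem 3]. By [6, Corollary 3.1], part (iii) applies with $s=2K$ and $\delta_*=\mu/(2-p-\mu)$, where $\mu>0$ solves $\frac p2\mu^{2/p}+\mu=1-\frac p2$.

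**Proof.** (i) If $0\ne h\in\mathcal C\cap\ker\Phi$, with $T$ as in the definition of $\mathcal C$, then $-h_{T^c}$ has the same measurements as $h_T$ and no larger cost. Conversely, the noiseless error always lies in $\mathcal C\cap\ker\Phi$. Compactness of the unit sphere of $\mathcal C$ completes the proof.

(ii) Let $h\in\mathcal C$. Let $u$ consist of its $K+L$ largest blocks, and cut the remaining blocks into groups of size $L$. Apply (4) to $h$ with its $K$ largest blocks removed. The norms of the remaining groups then sum to at most $\tau^{1/2-1/p}\|u\|$. Hence $\|\Phi h\|\ge\sqrt{2\alpha}\,\|u\|$ and $\|h\|^2\le2\|u\|^2$.

(iii) We use a rank-one perturbation, as in the theory of robust width [19]. Take a unit vector $h\in\mathcal C$ and put $a=\|\Phi h\|$ and $\Psi=\Phi(I-hh^{\mathsf T})$. By (i), no multiple of $\Psi$ has exact recovery. On $s$-block-sparse unit vectors,
$$\sqrt{1-\delta}-a\le\|\Psi v\|\le\sqrt{1+\delta}+a.$$
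Therefore $(\sqrt{1+\delta}+a)\sqrt{1-\delta_*}\ge(\sqrt{1-\delta}-a)\sqrt{1+\delta_*}$, since otherwise some multiple of $\Psi$ would have $\delta_s<\delta_*$. It follows that
$$2a\ge\sqrt{(1-\delta)(1+\delta_*)}-\sqrt{(1+\delta)(1-\delta_*)}\ge\delta_*-\delta.\qquad\square$$

**Lemma 2.** *Assume (A). If $|T|\le K$, $D\ge0$ and $P(h_{T^c})\le P(h_T)+D$, then*
$$\|h\|\le C\big(\|\Phi h\|+K^{1/2-1/p}D^{1/p}\big).$$

**Proof.** We may take $T$ to index the $K$ largest blocks of $h$. Put $H=P(h_T)$ and $H'=P(h_{T^c})$. If $H'\le H$, use (A). Otherwise let $s=(H/H')^{1/p}$ and $\omega=K^{1/2-1/p}(H')^{1/p}$.

By (4), $\|h_{T^c}\|\le2^{1/p}\omega$ and $\|\Phi h_{T^c}\|\le2^{1/p}\sqrt\beta\,\omega$. Since $h_T+sh_{T^c}\in\mathcal C$,
$$\|h\|\le\alpha^{-1/2}\|\Phi h\|+\Lambda(1-s)\omega,\qquad\Lambda=2^{1/p}\big(1+\sqrt{\beta/\alpha}\big).$$
Also $s\omega=K^{1/2-1/p}H^{1/p}\le\|h\|$. If $\Lambda(1-s)\le s/2$, the last term is absorbed on the left. If not, then $1-s>1/(2\Lambda+1)$, so
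$$D\ge H'(1-s^p)\ge pH'/(2\Lambda+1).$$
In that case $\omega\le CK^{1/2-1/p}D^{1/p}$. $\square$

## 3. Non-convex recovery model

Throughout this section (A) holds, $\sigma>0$, $e\sim\mathcal N(0,\sigma^2I_M)$, and $x$ is not random. We first examine the noise and then state the theorems. The most general upper bound is proved next, and the lower bound last.

### 3.1. Motivation

The proof of (2) compares $x'$ with $x$, so it needs $x$ to be feasible. We compare $x'$ with a point that also fits part of the noise. The lower bound in (A) guarantees that a few blocks can fit a definite amount of Gaussian noise. This gain pays for a radius that is too small, and for discarding the small blocks of $x$.

Define the noise levels $\lambda_k>0$ and the noise correlations $W_k$ by

$$\lambda_k^2=\frac{\sigma^2r_k}{k},\qquad W_k=\max\{\langle e,\Phi v\rangle:\ \|v\|=1,\ v\ k\text{-block-sparse}\}.$$

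Thus $W_k^2$ is the sum of the $k$ largest squared block norms of $\Phi^{\mathsf T}e$. The levels $\lambda_k$ decrease in $k$, and $r_k+1\le r_{k+1}\le2r_k$. For $k\le l$ we have $\lambda_k^2\le\lambda_l^2(1+\log(l/k))$. Hence

$$k\le l,\quad r_l\le Cr_k\quad\Longrightarrow\quad l\le C'k\ \text{ and }\ \lambda_k\le C'\lambda_l, \tag{6}$$

where $C'$ depends only on $C$.

We use two classical facts [20,21].

- **Gaussian concentration.** An $L$-Lipschitz function of $e$ exceeds its mean by $t$ with probability at most $\exp(-t^2/(2L^2\sigma^2))$.
- **The Sudakov–Fernique inequality.** If two centred Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Lemma 3.** *There are $c_1,C_1>0$ such that, for $1\le j\le K$, with probability at least $1-C\exp(-cr_j)$,*
$$c_1\sqrt k\,\lambda_k\le W_k\le C_1\sqrt k\,\lambda_k\qquad\text{for all }j\le k\le K. \tag{7}$$

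**Proof.** Let $G$ be standard Gaussian in $\mathbb R^N$. Let $w_k=\mathbb E\max\langle G,v\rangle$, the maximum being over $k$-block-sparse unit vectors. A difference $h$ of two such vectors satisfies $\alpha\|h\|^2\le\|\Phi h\|^2\le2\beta\|h\|^2$. The Sudakov–Fernique inequality gives
$$\sigma\sqrt\alpha\,w_k\le\mathbb EW_k\le\sigma\sqrt{2\beta}\,w_k.$$

Concentration applied to each of the $\binom nk$ supports gives $w_k\le\sqrt{kd}+\sqrt{2k\log(\mathrm en/k)}$. A single support gives $w_k\ge\sqrt{kd/2}$. Now take $k$ disjoint groups of $\lfloor n/k\rfloor$ blocks, and select in each group the coordinate of $G$ of largest modulus. This gives $w_k\ge c\sqrt{k\log(\mathrm en/k)}$. Thus $w_k$ is comparable to $\sqrt{r_k}$.

The function $W_k$ is $\sqrt\beta$-Lipschitz in $e$. It therefore lies between $\frac12\mathbb EW_k$ and $\frac32\mathbb EW_k$ with probability at least $1-2\exp(-cr_k)$. Sum over $k\ge j$, using $r_{k+1}\ge r_k+1$. $\square$

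Put $c_2=c_1^2/(2\beta)$, and fix $c_0>0$ with $3c_0+2\sqrt{c_0}\le c_2$. A radius $\varepsilon\ge0$ is called **admissible** if

$$\Delta=\varepsilon^2-\|e\|^2\ge-c_0\sigma^2r_K. \tag{8}$$

Every radius allowed in (2) is admissible. The statements below hold simultaneously for all admissible radii, so $\varepsilon$ may depend on the data.

### 3.2. Recovery of block-sparse signals

Let $x$ be $K$-block-sparse. Put $\varphi(t)=\min\{t^2,t^{2p-2}\}$, with $\varphi(0)=0$, and
$$\nu_k(x)=\sum_i\varphi\big(\|x[i]\|/\lambda_k\big).$$
Since $\varphi\le1$ and $\varphi$ vanishes at $0$ and at infinity, $\nu_k$ is a weighted count of the blocks near the noise level. Define

$$j=\min\{k\ge1:\nu_k(x)\le k\}\le K,\qquad T=\{i:\|x[i]\|>\lambda_j\},\qquad\Theta(x)=\sigma^2(|T|d+r_j). \tag{9}$$

**Theorem 1.** *Assume (A), and let $x$ be $K$-block-sparse. With probability at least $1-C\exp(-cr_j)$, the following holds for every admissible $\varepsilon$. Problem (1) is feasible, and every minimizer satisfies*
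$$\|x'-x\|^2\le C\,(\Theta(x)+|\Delta|). \tag{10}$$
*Every nonzero minimizer also satisfies*
$$\|x'-x\|^2\ge c\,(\Theta(x)+|\Delta|)-\sigma^2r_1. \tag{11}$$

The minimizer is zero exactly when $\varepsilon\ge\|y\|$, and the error is then $\|x\|$.

### 3.3. Robust recovery

For an arbitrary signal and $1\le k\le K$, put
$$E_k=\|x_{T_k^c}\|^2+K^{-1}\|x_{T_K^c}\|_{2,1}^2.$$

**Theorem 2.** *Assume (A) and $3\beta E_K\le c_0\sigma^2r_K$. With probability at least $1-C\exp(-cr_1)$, for every admissible $\varepsilon$, problem (1) is feasible and every minimizer satisfies*
$$\|x'-x\|^2\le C\Big(\min_{1\le k\le K}\{E_k+\sigma^2r_k\}+|\Delta|\Big).$$

The general statement compares $x'$ with a reference vector $z$, which we are free to choose.

**Theorem 3.** *Assume (A), and let $x$ be arbitrary. Fix a non-random vector $z$, a set $T$ with $|T|\le K$, and an integer $1\le j\le K$ such that*
$$\sum_{i\in T}\min\Big\{1,\big(\lambda_j/\|z[i]\|\big)^{2-2p}\Big\}\le j,\qquad\|\Phi(x-z)\|^2\le c_0\sigma^2r_K. \tag{12}$$
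*A zero block in $T$ contributes $1$ to the sum. With probability at least $1-C\exp(-cr_j)$, for every admissible $\varepsilon$, problem (1) is feasible and every minimizer satisfies $\|x'-z\|^2\le C\Omega$, where*
$$\Omega=\sigma^2(|T|d+r_j)+|\Delta|+\|\Phi(x-z)\|^2+j^{1-2/p}P(z_{T^c})^{2/p}.$$

**Proof.** Put $b=\Phi(x-z)$. Let $\Pi_T$ be the orthogonal projection onto the span of the columns in the blocks of $T$. We work on the event that (7) holds and

$$\|\Pi_Te\|\le\sigma\big(\sqrt{|T|d}+\sqrt{r_j}\big),\qquad|\langle e,b\rangle|\le\sigma\sqrt{r_j}\,\|b\|. \tag{13}$$

By Lemma 3 and concentration, this event has the stated probability.

*Step 1: a feasible point.* Let
$$\Gamma=\max\{-\Delta,0\}+2\|b\|^2+2\sigma\sqrt{r_j}\,\|b\|.$$
By (8), (12) and the choice of $c_0$, we have $\Gamma\le c_2\sigma^2r_K$. Let $l$ be the least integer in $[j,K]$ with $\Gamma\le c_2\sigma^2r_l$. Since $r_{k+1}\le2r_k$,

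$$l\lambda_l^2=\sigma^2r_l\le\sigma^2r_j+2\Gamma/c_2\le C\Omega. \tag{14}$$

Let $v$ be $W_l/(2\beta)$ times a unit vector attaining $W_l$. Then
$$\begin{aligned}\|y-\Phi(z+v)\|^2&\le\|e\|^2+2\langle e,b\rangle+2\|b\|^2-2\langle e,\Phi v\rangle+2\beta\|v\|^2\\&\le\|e\|^2+2\sigma\sqrt{r_j}\,\|b\|+2\|b\|^2-W_l^2/(2\beta)\le\varepsilon^2,\end{aligned}$$
because $W_l^2/(2\beta)\ge c_2\sigma^2r_l\ge\Gamma$. So $z+v$ is feasible. A minimizer exists because $P$ is continuous and coercive. Also $\|v\|^2\le C\Omega$, by (7) and (14).

*Step 2: the cost outside $T$.* Put
$$u=x'-z,\qquad Y=P(x'_{T^c})+P(z_{T^c}),\qquad Q=2P(z_{T^c})+P(v).$$
Then $P(u_{T^c})\le Y$. Since $v$ is $l$-block-sparse and $j\le l$, we have $Q\le Cl^{1-p/2}\Omega^{p/2}$. Optimality gives $P(x')\le P(z)+P(v)$, and hence

$$Y\le P(z_T)-P(x'_T)+Q\le P(u_T)+Q. \tag{15}$$

We also bound $P(z_T)-P(x'_T)$ in a second way. A block with $\|z[i]\|\le\lambda_l$ contributes at most $\lambda_l^p$. Any other block contributes at most $\|z[i]\|^{p-1}\|u[i]\|$, because
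$$a^p-\max\{a-t,0\}^p\le a^{p-1}t\qquad(a>0,\ t\ge0).$$
The first condition of (12) remains true with $l$ in place of $j$. By the Cauchy–Schwarz inequality,
$$P(z_T)-P(x'_T)\le l\lambda_l^p+\lambda_l^{p-1}\sqrt l\,\|u\|.$$
Together with (14) and (15), this yields

$$\lambda_l^{2-p}Y\le C\big(\sqrt\Omega\,\|u\|+\Omega\big). \tag{16}$$

*Step 3: the noise term.* Apply (13) to $u_T$. Apply (4), with $q=1$ and $k=l$, to $u_{T^c}$. Then
$$\begin{aligned}|\langle e,\Phi u\rangle|&\le\sqrt\beta\,\|\Pi_Te\|\,\|u\|+W_l\big(\|u\|+l^{-1/2}\|u_{T^c}\|_{2,1}\big)\\&\le C\sqrt\Omega\,\|u\|+C\lambda_l\|u_{T^c}\|_{2,1}.\end{aligned}$$
Put $X=\|u\|^2$ and $\theta=1/(2-p)\in(0,1)$. By (3), $\lambda_l\|u_{T^c}\|_{2,1}\le(\lambda_l^{2-p}Y)^\theta X^{1-\theta}$. Hence (16) gives
$$|\langle e,\Phi u\rangle|\le C\big(\Omega^{1/2}X^{1/2}+\Omega^{\theta/2}X^{1-\theta/2}+\Omega^\theta X^{1-\theta}\big).$$
All the exponents lie strictly between $0$ and $1$. Young's inequality therefore gives, for every $\eta>0$, both

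$$|\langle e,\Phi u\rangle|\le\eta X+C_\eta\Omega\qquad\text{and}\qquad|\langle e,\Phi u\rangle|\le C_\eta X+\eta\Omega. \tag{17}$$

*Step 4: conclusion.* Feasibility of $x'$ means that
$$\|\Phi u-b\|^2\le\Delta+2\langle e,\Phi u\rangle-2\langle e,b\rangle.$$
Thus $\|\Phi u\|^2\le4|\langle e,\Phi u\rangle|+C\Omega$. By (15), Lemma 2 applies to $u$ with $D=Q$. Since $l\le K$, we have $K^{1/2-1/p}Q^{1/p}\le C\sqrt\Omega$. So
$$X\le C\big(|\langle e,\Phi u\rangle|+\Omega\big).$$
The first inequality of (17), with $\eta$ small, gives $X\le C\Omega$. $\square$

For later use, we insert $X\le C\Omega$ into (15) and (16):

$$P(x'_{T^c})\le CK^{1-p/2}\Omega^{p/2},\qquad P(x'_{T^c})\le C\lambda_l^{p-2}\Omega. \tag{18}$$

**Remark 1.** Estimate (2), Theorem 2 and (10) are special cases of Theorem 3.

(a) Take $z=x$, $T=T_K$ and $j=K$, and let $\varepsilon\ge\|e\|$. By (7), $\sigma^2r_K\le CW_K^2\le C\varepsilon^2$. This recovers (2), up to constants, on the event of Theorem 3.

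(b) For Theorem 2, take $z=x_{T_k}$, $T=T_k$ and $j=k$. Splitting $x-z$ at $T_K$ and using (5) gives $\|\Phi(x-z)\|^2\le3\beta E_k$. Choose the $k$ attaining the minimum if it satisfies $3\beta E_k\le c_0\sigma^2r_K$. Otherwise the minimum is at least $c\sigma^2r_K$, and we choose $k=K$.

(c) For (10), take $j$ and $T$ from (9). The first condition of (12) holds whenever $z_T=x_T$. Moreover $\|x_{T^c}\|^2\le\lambda_j^2\nu_j(x)\le\sigma^2r_j$. There are two cases.

- If $\beta r_j\le c_0r_K$, choose $z=x_T$. Then $\|\Phi(x-z)\|^2\le\beta\sigma^2r_j\le c_0\sigma^2r_K$.
- Otherwise $K\le Cj$ by (6), and we choose $z=x$. Then $j^{1-2/p}P(z_{T^c})^{2/p}\le j\lambda_j^2(K/j)^{2/p}\le C\sigma^2r_j$.

In both cases

$$\|x-z\|^2\le\Theta(x),\qquad\|\Phi(x-z)\|^2\le\beta\Theta(x),\qquad\Theta(x)+|\Delta|\le\Omega\le C(\Theta(x)+|\Delta|). \tag{19}$$

This proves (10).

### 3.4. The lower bound

We prove (11), keeping the event and the choices of Remark 1(c). The idea is that a minimizer too close to $x$ could be improved by fitting more of the noise. Write
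$$h=x'-x,\qquad\Theta=\Theta(x),\qquad\lambda=\lambda_j,\qquad g=\Phi^{\mathsf T}(y-\Phi x')=\Phi^{\mathsf T}(e-\Phi h).$$

Since $x'\ne0$, the origin is infeasible. Hence no point of cost at most $P(x')$ has residual smaller than $\varepsilon$, for such a point could be shrunk to a cheaper feasible one. Therefore $\|y-\Phi x'\|=\varepsilon$, and

$$P(x'+w)\le P(x')\quad\Longrightarrow\quad2\langle g,w\rangle\le\|\Phi w\|^2. \tag{20}$$

By (19), it suffices to find a large constant $C_*$ and a small constant $\theta_*$ for which

$$\Omega\ge C_*\sigma^2r_1\qquad\text{and}\qquad\|h\|^2\le\theta_*\Omega \tag{21}$$

cannot both hold. Assume (21). The constant $\theta_*$ is chosen last. We write $o(1)$ for a quantity that tends to zero with $\theta_*$, uniformly in the dimensions, $\Phi$, $x$, $\varepsilon$ and $x'$. We impose at most two further events. Each has probability at least $1-C\exp(-cr_j)$ and does not depend on $\varepsilon$ or $x'$.

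*Step 1: reduction to $\Omega\le C\Theta$.* Let $S\supset T$ be the block support of $x$, so that $h_{S^c}=x'_{S^c}$. By (5), (3) and the first part of (18),
$$\|\Phi h\|\le C\|h\|+CK^{-1/2}P(x'_{T^c})^{1/(2-p)}\|h\|^{(2-2p)/(2-p)}=o(1)\sqrt\Omega.$$
The constraint is active, so
$$\Delta=\|\Phi h\|^2-2\langle e,\Phi u\rangle+2\langle e,b\rangle.$$
By (19) and (13), $\|u\|^2\le2\|h\|^2+2\Theta$ and $|\langle e,b\rangle|\le C\Theta$. The second part of (17) now gives
$$|\Delta|\le(2\eta+o(1))\Omega+C_\eta\Theta.$$
Fix $\eta$ small and use (19). For $\theta_*$ small we obtain $\Omega\le C\Theta$, with $C$ independent of $C_*$ and $\theta_*$. In particular,

$$\|h\|+\|\Phi h\|=o(1)\sqrt\Theta. \tag{22}$$

*Step 2: the case $|T|d>r_j$.* Here $\Theta\le2\sigma^2|T|d$. For $i\in T$ let $\hat x_i=x[i]/\|x[i]\|$, and define
$$f(\xi)=\sum_{i\in T}\big(\|\xi[i]\|-\langle\xi[i],\hat x_i\rangle\big).$$
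This function is $2\sqrt{|T|}$-Lipschitz in $\xi_T$. Each block of $\Phi^{\mathsf T}e$ is a centred Gaussian vector with covariance at least $\sigma^2\alpha I_d$. So $\mathbb Ef(\Phi^{\mathsf T}e)\ge\sigma|T|\sqrt{\alpha d/2}$. By concentration, with probability at least $1-\exp(-c|T|d)$,

$$f(\Phi^{\mathsf T}e)\ge c\,\sigma|T|\sqrt d. \tag{23}$$

Moving $x'[i]$ towards any vector of no larger norm does not increase $P$. Apply (20) to such moves and let their length tend to zero. This gives $\langle g[i],x'[i]\rangle=\|g[i]\|\,\|x'[i]\|$. Consequently, for $i\in T$,
$$\|g[i]\|-\langle g[i],\hat x_i\rangle\le2\|g[i]\|\,\frac{\|h[i]\|}{\|x[i]\|}.$$
For $x'[i]\ne0$ this follows from $\big\|x'[i]/\|x'[i]\|-\hat x_i\big\|\le2\|h[i]\|/\|x[i]\|$. For $x'[i]=0$ the right side equals $2\|g[i]\|$, and the inequality is immediate.

On $T$ we have $\|x[i]\|>\lambda\ge\sigma\sqrt d$. By (13) and (22),
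$$\|g_T\|\le\sqrt\beta\,(\|\Pi_Te\|+\|\Phi h\|)\le C\sigma\sqrt{|T|d}.$$
Hence $f(g)\le C\sqrt{|T|}\,\|h\|$, and
$$f(\Phi^{\mathsf T}e)\le f(g)+2\sqrt{\beta|T|}\,\|\Phi h\|=o(1)\,\sigma|T|\sqrt d.$$
This contradicts (23).

*Step 3: the case $|T|d\le r_j$.* Here $\Omega\le Cj\lambda^2\le Cj\sigma^2r_1$. By (21), we can make $j$ exceed any given constant by taking $C_*$ large. In particular $j\ge2$.

The minimality of $j$ gives $\nu_{j-1}(x)>j-1$. Also $\lambda_{j-1}^2\le\frac32\lambda^2$, and $\varphi(t/a)\le a^2\varphi(t)$ for $a\ge1$. Therefore

$$j/3\le\nu_j(x)\le j. \tag{24}$$

By (14), $r_l\le Cr_j$. Thus (6) and (18) give $P(x'_{T^c})\le Cj\lambda^p$.

We first show that very small blocks contribute little to (24). For $0<\kappa<1$ let $V=\{i:\|x[i]\|>\kappa\lambda\}$, so that $T\subset V\subset S$. For $i\notin V$,
$$\|x[i]\|^2\le4\|h[i]\|^2+2(\kappa\lambda)^{2-p}\|x'[i]\|^p.$$
Indeed, the first term suffices if $\|x'[i]\|\le\|x[i]\|/2$, and the second suffices otherwise. Summing gives $\|x_{V^c}\|^2\le(o(1)+C\kappa^{2-p})j\lambda^2$. Fix $\kappa$ so that this is at most $j\lambda^2/6$ for small $\theta_*$.

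Next we construct a direction that reduces the cost. Define $\psi:\mathbb R^d\to\mathbb R^d$ by
$$\psi(a)=\min\{1,(\lambda/\|a\|)^{2-p}\}\,a.$$
Its radial and tangential derivatives have modulus at most $1$, so $\psi$ is $1$-Lipschitz. Also $\|\psi(a)\|^2=\lambda^2\varphi(\|a\|/\lambda)$.

Let $s_0$ and $s$ be supported on $V$, with $s_0[i]=\psi(x[i])$ and $s[i]=\psi(x'[i])$. The vector $s_0$ is not random, and $\|s-s_0\|\le\|h\|$. By (24),

$$j\lambda^2/6\le\|s_0\|^2\le j\lambda^2,\qquad\text{and hence}\qquad j\lambda^2/8\le\|s\|^2\le2j\lambda^2. \tag{25}$$

Use $(1-a)^p\le1-pa$ for $0\le a\le1$ on each block. For $0\le t\le1$ this gives

$$P(x'-ts)\le P(x')-pt\lambda^{p-2}\|s\|^2\le P(x')-ptj\lambda^p/8. \tag{26}$$

This direction is nearly uncorrelated with the noise. Each block of $V\setminus T$ contributes at least $\kappa^2$ to $\nu_j(x)$, so $|V|d\le Cr_j$. Let $\zeta>0$ be a constant to be fixed below. We impose the events
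$$\|\Pi_Ve\|\le C\sqrt j\,\lambda,\qquad|\langle e,\Phi s_0\rangle|\le\zeta\sqrt j\,\lambda\,\|\Phi s_0\|.$$
Then (22) and (25) give

$$|\langle e,\Phi s\rangle|\le|\langle e,\Phi s_0\rangle|+\sqrt\beta\,\|\Pi_Ve\|\,\|h\|\le\big(\zeta\sqrt\beta+o(1)\big)j\lambda^2. \tag{27}$$

Finally, we spend the saving in (26) on fitting noise. Let $m$ be an integer with $1\le m\le pj/8$. Then $W_m\ge\sqrt{m/j}\,W_j\ge c_1\sqrt m\,\lambda$. Put $\gamma=\min\{1,c_1/(4\beta)\}$, and let $v'$ be $\gamma\sqrt m\,\lambda$ times a unit vector attaining $W_m$. Thus
$$P(v')\le m\lambda^p,\qquad\langle e,\Phi v'\rangle\ge c_1\gamma m\lambda^2,\qquad4\beta\|v'\|^2\le c_1\gamma m\lambda^2.$$

Set $\vartheta=m/j$, $t=8\vartheta/p$ and $w=v'-ts$. By (26), $P(x'+w)\le P(x')$. So (20) implies
$$\begin{aligned}2\langle e,\Phi v'\rangle&\le2t\langle e,\Phi s\rangle+\|\Phi h\|^2+2\|\Phi w\|^2\\&\le2t\langle e,\Phi s\rangle+\|\Phi h\|^2+4\beta\|v'\|^2+4\beta t^2\|s\|^2.\end{aligned}$$
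Divide by $j\lambda^2$ and use (22), (25) and (27):

$$c_1\gamma\,\vartheta\le\frac{16\sqrt\beta}{p}\,\zeta\vartheta+\frac{512\beta}{p^2}\,\vartheta^2+o(1). \tag{28}$$

Fix $\zeta$ and $0<\vartheta_0\le p/16$ so that $16\sqrt\beta\,\zeta/p$ and $1024\beta\vartheta_0/p^2$ are both at most $c_1\gamma/4$. Take $C_*$ so large that $j\ge1/\vartheta_0$, and put $m=\lceil\vartheta_0j\rceil$. Then $\vartheta_0\le\vartheta\le2\vartheta_0$, and (28) gives $c_1\gamma\vartheta_0/2\le o(1)$. This is false for $\theta_*$ small, which completes the proof of Theorem 1. $\square$

## 4. Examples

This section compares the theorems with (2) and with the convex model. All the comparisons are analytic.

### 4.1. Settings

Fix $p,\alpha,\beta$ and a confidence parameter $t\ge1$. By [22, Lemma 1], with probability at least $1-2\exp(-t)$,
$$-2\sqrt{Mt}<\|e\|^2/\sigma^2-M<2\sqrt{Mt}+2t.$$
On this event the usual radius, $\varepsilon^2=\sigma^2(M+2\sqrt{Mt}+2t)$, satisfies
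$$0<\Delta\le\sigma^2(4\sqrt{Mt}+2t).$$
The radius $\varepsilon=\sigma\sqrt M$ leaves $x$ infeasible about half of the time. It is nevertheless admissible on the same event, provided that $2\sqrt{Mt}+2t\le c_0r_K$.

The law of $\|e\|^2$ is spread over a scale $\sigma^2\sqrt M$. Hence any radius fixed in advance has $|\Delta|\ge c\sigma^2\sqrt M$ with probability at least $1/2$. By (11), the terms $\sqrt M$ below come from the model and not from the proof.

### 4.2. Results

**Error rates.** Let $x$ have exactly $k$ nonzero blocks, $1\le k\le K$. Then $j\le k$ in (9), so $\Theta(x)\le2\sigma^2r_k$. Suppose in addition that all these blocks have norm at least
$$a_*=\sigma\sqrt{r_1}\,(r_1/d)^{1/(2-2p)}.$$
Then $\nu_i(x)\le kd/r_1$ for every $i$. Hence $j\le\lceil kd/r_1\rceil$ and $\Theta(x)\le\sigma^2(2kd+r_1)$.

*Table 1. Order of the bounds on $\|x'-x\|^2$ for the usual radius and fixed $t$.*

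| Signal | Bounds of [1,6] | Theorem 1 |
|---|---|---|
| $k$ nonzero blocks | $\sigma^2M$ | $\sigma^2\big(kd+k\log(\mathrm en/k)+\sqrt M\big)$ |
| $k$ nonzero blocks of norm at least $a_*$ | $\sigma^2M$ | $\sigma^2\big(kd+\log n+\sqrt M\big)$ |

**The convex model.** The gain in the second row is not available for $p=1$. The following is a version of the large-signal bias of [15].

**Proposition 1.** *Assume (A). Let $x$ have exactly $k$ nonzero blocks, $1\le k\le K$, all of norm at least $\lambda_k$. Suppose that $\log(\mathrm en/k)\ge C_2d$, with $C_2$ a sufficiently large constant. With probability at least $1-C\exp(-cr_k)$, for every $\varepsilon>\|e\|$, every minimizer $x^\sharp$ of $\|w\|_{2,1}$ subject to $\|y-\Phi w\|\le\varepsilon$ satisfies*
$$\|x^\sharp-x\|^2\ge c\sigma^2r_k.$$

**Proof.** Let $S$ be the block support of $x$, and put $h=x^\sharp-x$. If $x^\sharp$ vanishes on at least half of $S$, then $\|h\|^2\ge k\lambda_k^2/2$, as required.

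Otherwise put $g=\Phi^{\mathsf T}(e-\Phi h)$. Since $x$ is strictly feasible, the optimality conditions give $\mu\ge0$ such that $\|g[i]\|\le\mu$ for all $i$, with equality on the support of $x^\sharp$. Thus
$$\mu\sqrt{k/2}\le\|g_S\|\le\sqrt\beta\,(\|\Pi_Se\|+\|\Phi h\|),$$
and
$$W_k\le\mu\sqrt k+\sqrt\beta\,\|\Phi h\|\le\sqrt{2\beta}\,\|\Pi_Se\|+3\sqrt\beta\,\|\Phi h\|.$$
For $C_2$ large, Lemma 3 and concentration give, with the stated probability,
$$W_k\ge c_1\sigma\sqrt{r_k}\ge2\sqrt{2\beta}\,\|\Pi_Se\|.$$
So $\|\Phi h\|\ge c\sigma\sqrt{r_k}$. Finally, $\|h_{S^c}\|_{2,1}\le\|h_S\|_{2,1}\le\sqrt k\,\|h\|$, and (5) gives $\|\Phi h\|\le3\sqrt\beta\,\|h\|$. $\square$

For instance, take $d=1$, $k=K=\lceil\sqrt n\rceil$, $M$ of order $K\log n$, and nonzero entries of modulus at least $a_*$. For large $n$ and the usual radius, the squared error of (1) has order $\sigma^2K$. That of the convex model is at least of order $\sigma^2K\log n$. This proves, in one regime, an advantage of the kind observed numerically in [1].

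**The range of radii.** The order of the range (8) cannot be enlarged under (A). Let $3K\le n$. A normalized Gaussian matrix provides a $\Phi_0$ with $\delta_{3K}\le1/8$ and with $M_0$ rows, where $M_0$ is of order $r_K$ [3]. For $M\ge5M_0$, put
$$\Phi=\begin{pmatrix}\Phi_0\\ \eta\Phi_1\end{pmatrix},\qquad\|\Phi_1\|\le1,\qquad0<\eta\le8^{-1/2}.$$
Then $\delta_{3K}(\Phi)\le1/4$. Lemma 1(ii), with $L=2K$, gives (A) with constants independent of $\eta$.

Split $e=(e_0,e_1)$ accordingly. With probability at least $1-2\exp(-cM_0)$, we have $\|e_0\|^2\le2\sigma^2M_0$ and $\|e_1\|^2\le2\sigma^2M$. If $\Delta\le-3\sigma^2M_0$, then $\varepsilon^2\le\|e_1\|^2-\sigma^2M_0$. Every feasible $w$ therefore satisfies
$$\|w-x\|\ge\frac{\|e_1\|-\varepsilon}{\eta}\ge\frac{\sigma M_0}{3\eta\sqrt M}.$$
This is unbounded as $\eta\to0$.

## 5. Conclusion

Under Gaussian noise, and for any matrix with noiseless exact recovery, we have bounded the squared error of the mixed $\ell_2/\ell_p$ model on each $K$-block-sparse signal by a constant times $\Theta(x)+|\Delta|$. This holds with high probability for all radii in the range (8). For nonzero minimizers it is the true order, up to the additive term $\sigma^2r_1$. Theorem 3 extends the upper bound to arbitrary signals.

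The constants depend on $p,\alpha,\beta$ and have not been optimized. No lower bound is claimed for signals that are not $K$-block-sparse. The results concern global minimizers and do not cover the iterates of the re-weighted algorithm of [1].
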